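\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\cavg}[2]{\left\langle #1\,\middle|\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\auc}{\mathrm{AUROC}}

\title{A Short Proof of the Moment Formula for\\
Unsupervised Evaluation of Ranked Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers that are independent given the true class can be evaluated without
labels. For ranked predictions this rests on the main theorem of Ahsen, Vogel
and Stolovitzky, by which every mixed central moment of the ranks is a function
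of the class prevalence times the product of the classifiers' performances. The
formula has been proved by a pair of inductions and, in an equivalent algebraic
form, by an expansion over subsets. We prove it for all orders in two displayed
equations: the conditional mean of each centered rank is a multiple of the
centered label, and conditional means multiply. We then derive the two uses of
the formula, the recovery of each classifier's AUROC and the SUMMA aggregation
rule, the latter with an explicit error bound.
\end{abstract}

\section{Introduction}

A weighted vote of classifiers needs some knowledge of how well each voter
performs. When no labels are available, that knowledge has to come from the
pattern of agreement among the voters. \citet{dawid} extracted it by fitting a
latent class model with the EM algorithm. For conditionally independent binary
predictions, \citet{parisi} showed that the off-diagonal covariances have rank
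one structure and order the classifiers by balanced accuracy. \citet{jaffe}
added third moments, which determine the class prevalence, and \citet{lee}
extended these low order identities to real-valued scores.

\citet{ahsen} developed the theory for ranked predictions. Their Strategy for
Unsupervised Multiple Method Aggregation (SUMMA) estimates the area under the
ROC curve (AUROC) of each classifier and weights the classifiers accordingly.
Their main theorem, in Section~2.3 of that paper, evaluates the mixed central
moments of every order.\footnote{Section numbers and comparisons of proofs refer
to the 2018 preprint.} Its proof consists of a computation at order two, an
induction for each of the two classes, and a final step that combines them.

The same formula has an earlier history in algebraic statistics. For binary
observations it is the moment parametrization of the naive Bayes model
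\citep{geiger}. \citet[proof of Lemma~3.1]{moz} prove it at all orders as a
polynomial identity, by expanding the central moment over subsets.
\citet{zwiernik} treats central moments within a theory of cumulants on
partition lattices, which includes a general conditioning formula.

In this note we give a direct proof, with no induction, expansion or auxiliary
lemma. It uses the familiar fact that a conditional mean given a binary variable
is an affine function of that variable. \citet[proof of Proposition~2.5]{zs} use
this fact for latent tree models, and neither it nor the formula is claimed as
new. We show i) that applying it to each factor, before any product is formed,
gives the whole theorem at once (Theorem~\ref{thm:main}); and ii) that the AUROC
estimates and the SUMMA rule follow by short, self-contained arguments. The
proof of Theorem~\ref{thm:main} uses no other result in this note.

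\section{Theory}

\subsection{Problem Setup}

There are $N$ samples, of which $N_1\ge1$ belong to class $1$ and $N_0\ge1$ to
class $0$. Each of $M$ classifiers orders the samples without ties, possibly at
random, with low ranks indicating class $1$. Draw one sample uniformly,
independently of these orderings. Let $\sigma\in\{0,1\}$ be its label and $r_i$
its rank under classifier $i$, and write $\avg{\cdot}$ for expectation. The
prevalence is $\rho=\avg{\sigma}=N_1/N$. Each $r_i$ is uniform on
$\{1,\dots,N\}$, with mean and variance
\[
  \bar r=\frac{N+1}{2},\qquad V=\frac{N^2-1}{12}.
\]
Classifiers are called \emph{conditionally independent} if their ranks are
mutually independent given $\sigma$.

\subsection{Performance Metric}

Following \citet{ahsen}, we score a classifier by how far apart it places the
two classes.

\begin{definition}\label{def:delta}
The performance of classifier $i$ is
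$\Delta_i=\cavg{r_i}{\sigma=0}-\cavg{r_i}{\sigma=1}$.
\end{definition}

The AUROC of an ordering is the fraction of positive--negative pairs in which
the positive sample has the lower rank. For a random ordering we take the
expected fraction. The two measures are linked by a form of the Mann--Whitney
identity \citep{hanley,ahsen}, which serves only to interpret $\Delta_i$.

\begin{lemma}\label{lem:auc}
$\auc_i=\frac12+\Delta_i/N$.
\end{lemma}

\begin{proof}
By linearity we may fix the ordering. Let $r_{ik}$ be the rank of sample $k$, so
that $r_{ik}-\bar r=\frac12\sum_m\operatorname{sgn}(r_{ik}-r_{im})$. Average
this over the samples $k$ of one class. Pairs within that class cancel, leaving
\[
  \cavg{r_i}{\sigma=0}-\bar r=N_1\bigl(\auc_i-\tfrac12\bigr),\qquad
  \cavg{r_i}{\sigma=1}-\bar r=-N_0\bigl(\auc_i-\tfrac12\bigr).
\]
Subtracting gives the claim.
\end{proof}

\subsection{Central Moments of Conditionally Independent Classifiers}

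We now state the main theorem. Ranks play no special role in it, so we allow
arbitrary integrable scores. Any $l$ distinct classifiers may be renumbered as
$1,\dots,l$.

\begin{theorem}[Ahsen, Vogel and Stolovitzky]\label{thm:main}
Let $\sigma\in\{0,1\}$ have mean $\rho\in(0,1)$, and let $r_1,\dots,r_n$ be
integrable and conditionally independent given $\sigma$. For every
$2\le l\le n$,
\[
  Q_l(1,\dots,l):=\avg{\prod_{j=1}^l\bigl(r_j-\avg{r_j}\bigr)}
  =\rho(1-\rho)\bigl(\rho^{l-1}-(\rho-1)^{l-1}\bigr)\prod_{j=1}^l\Delta_j .
\]
\end{theorem}

\begin{proof}
Definition~\ref{def:delta} says that
$\cavg{r_j}{\sigma}=\cavg{r_j}{\sigma=0}-\sigma\Delta_j$. Subtracting from each
side its mean gives
\begin{equation}\label{eq:key}
  \cavg{r_j-\avg{r_j}}{\sigma}=(\rho-\sigma)\Delta_j .
\end{equation}
Given $\sigma$ the factors are independent, so their conditional means multiply:
\begin{equation}\label{eq:product}
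  Q_l(1,\dots,l)=\avg{(\rho-\sigma)^l}\prod_{j=1}^l\Delta_j
  =\bigl[(1-\rho)\rho^l+\rho(\rho-1)^l\bigr]\prod_{j=1}^l\Delta_j .
\end{equation}
Now take the factor $\rho(1-\rho)$ out of the bracket.
\end{proof}

Equation~\eqref{eq:product} explains both parts of the formula. The moments have
rank one structure because all the conditional means in \eqref{eq:key} are
multiples of the single variable $\rho-\sigma$. The polynomial in $\rho$ is the
$l$th moment of that variable.

\subsection{Ranking Classifiers from Second Moments}\label{sec:cov}

The lowest order of Theorem~\ref{thm:main} is enough to compare the classifiers.
Write $\Delta=(\Delta_1,\dots,\Delta_M)$, and let $v=\Delta/\norm{\Delta}$ be
its direction, where $\norm{\cdot}$ is the Euclidean norm.

\begin{corollary}\label{cor:cov}
For conditionally independent classifiers,
$Q_2(i,j)=\rho(1-\rho)\Delta_i\Delta_j$ whenever $i\ne j$. If
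$\Delta_1\Delta_2\Delta_3\neq0$, these covariances determine $v$ up to sign.
\end{corollary}

\begin{proof}
The formula is the case $l=2$. The vector $q=\sqrt{\rho(1-\rho)}\,\Delta$
therefore satisfies $q_1^2=Q_2(1,2)Q_2(1,3)/Q_2(2,3)$ and $q_i=Q_2(1,i)/q_1$ for
$i\ne1$, and $v=q/\norm{q}$.
\end{proof}

The sign cannot be read from the ranks, since renaming the classes sends
$(\rho,\Delta)$ to $(1-\rho,-\Delta)$. It is usually fixed by assuming that most
classifiers are better than random \citep{parisi,ahsen}.

\subsection{The SUMMA Rule as a First Order Likelihood Test}

SUMMA assigns a sample with ranks $r_1,\dots,r_M$ the label $\Theta(S)$, where
$\Theta$ is the Heaviside function and
\[
  S=\sum_{i=1}^M v_i(\bar r-r_i).
\]
\citet[Section~2.5]{ahsen} obtain this rule as an approximate maximum likelihood
estimator. They model each classifier by a maximum entropy law, pass to
continuous ranks, and linearize for weak classifiers. The resulting logistic law
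is studied further by \citet{kim}. We keep their model and bound the error of
the approximation for every $N$ and $\rho$.

Let $r$ be uniform on $\{1,\dots,N\}$, put $u=\bar r-r$, and describe classifier
$i$ by $p(r)=P(\sigma=1\mid r_i=r)$. By \eqref{eq:key} at $\sigma=1$,
prescribing $\rho$ and $\Delta_i$ amounts to
\begin{equation}\label{eq:constraints}
  \avg{p}=\rho,\qquad \avg{up}=\rho(1-\rho)\Delta_i .
\end{equation}
The \emph{maximum entropy law} is the function $p$ with values in $[0,1]$ that
maximizes $\avg{H(p)}$ subject to \eqref{eq:constraints}, where
$H(t)=-t\log t-(1-t)\log(1-t)$. By Bayes' rule, its log-likelihood ratio is
\[
  L_i(r)=\log\frac{P(r_i=r\mid\sigma=1)}{P(r_i=r\mid\sigma=0)}
        =\log\frac{p(r)}{1-p(r)}-\log\frac{\rho}{1-\rho}.
\]

\begin{lemma}\label{lem:maxent}
Suppose that $\varepsilon_i:=6|\Delta_i|/(N+1)\le1/8$. Then the maximum entropy
law is unique, $L_i$ is affine in $r$, and
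$\norm{L_i-\Delta_iu/V}_\infty\le8\varepsilon_i^2$.
\end{lemma}

\begin{proof}
To a function $L$ of $r$ associate
\[
  p=\frac{\rho e^{L}}{1-\rho+\rho e^{L}}=\rho+\rho(1-\rho)g(L),
  \qquad g(t)=\frac{e^t-1}{1-\rho+\rho e^t}.
\]
Let $\Pi f=\avg{f}+\avg{uf}u/V$ be the least squares projection onto affine
functions. Then \eqref{eq:constraints} reads $\Pi g(L)=\Delta_iu/V$, and the
right side has supremum norm $\varepsilon_i$.

Since $u^2\le3V$, the Cauchy--Schwarz inequality gives
$|\Pi f|\le\sqrt{1+u^2/V}\,\norm{f}_\infty\le2\norm{f}_\infty$. Since $g(t)$
lies between $1-e^{-t}$ and $e^t-1$, we have $|g(t)-t|\le t^2$ for $|t|\le1$.
Hence, on the compact convex set of affine $L$ with
$\norm{L}_\infty\le2\varepsilon_i$, the continuous map
\[
  L\longmapsto \Delta_iu/V-\Pi\bigl(g(L)-L\bigr)
\]
takes affine values within $8\varepsilon_i^2\le\varepsilon_i$ of $\Delta_iu/V$.
It thus sends this set into itself, and has a fixed point $L$ by Brouwer's
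theorem. The fixed point obeys the stated bound, and since $\Pi L=L$, its $p$
satisfies \eqref{eq:constraints}.

Optimality follows from the standard tangent line argument. The function
$H'(p)=-L-\log\frac{\rho}{1-\rho}$ is affine in $r$, so any $\tilde p\ne p$
satisfying \eqref{eq:constraints} has $\avg{H'(p)(\tilde p-p)}=0$. Strict
concavity of $H$ then gives $\avg{H(\tilde p)}<\avg{H(p)}$.
\end{proof}

Adding the contributions of the classifiers yields the rule.

\begin{theorem}\label{thm:summa}
Let the classifiers be conditionally independent and follow their maximum
entropy laws, with $\Delta\ne0$ and $|\Delta_i|\le(N+1)/48$ for all $i$. Then
the log-likelihood ratio $\Lambda$ of class $1$ against class $0$ satisfies
\[
  \left|\frac{V}{\norm{\Delta}}\,\Lambda-S\right|<24\norm{\Delta}.
\]
In particular, $\Theta(S)$ is the maximum likelihood label whenever
$|S|\ge24\norm{\Delta}$.
\end{theorem}

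\begin{proof}
Conditional independence gives $\Lambda=\sum_iL_i(r_i)$. By
Lemma~\ref{lem:maxent},
\[
  \left|\frac{V}{\norm{\Delta}}\,\Lambda-S\right|
  \le\frac{8V}{\norm{\Delta}}\sum_{i=1}^M\varepsilon_i^2
  =24\,\frac{N-1}{N+1}\,\norm{\Delta}.\qedhere
\]
\end{proof}

For fixed $v$ and fixed ranks with $S\ne0$, SUMMA therefore returns the maximum
likelihood label once the classifiers are weak enough. The constants are
conservative, but Section~\ref{sec:examples} shows that some restriction is
necessary.

\section{Recovery of the AUROC and the Prevalence from Third Moments}

Covariances give the direction of $\Delta$ but not its length. The missing
information is in the case $l=3$ of Theorem~\ref{thm:main}:
\begin{equation}\label{eq:third}
  Q_3(1,2,3)=\rho(1-\rho)(2\rho-1)\Delta_1\Delta_2\Delta_3 .
\end{equation}
Section~4 of \citet{ahsen} prints $1-2\rho$ here, although their general theorem
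gives $2\rho-1$. Their estimate of $\norm{\Delta}$ uses only the square of this
factor and is unaffected. The inversion below is known for binary observations;
see \citet[Equation~(3)]{zs}.

\begin{corollary}\label{cor:recover}
Let the classifiers be conditionally independent, and suppose that
$K:=\rho(1-\rho)\Delta_1\Delta_2\Delta_3\ne0$. Then
\[
  K^2=Q_3(1,2,3)^2+4\,Q_2(1,2)\,Q_2(1,3)\,Q_2(2,3),
\]
and
\[
  \rho=\frac12+\frac{Q_3(1,2,3)}{2K},\qquad
  \Delta_1=\frac{K}{Q_2(2,3)},\qquad
  \Delta_i=\frac{Q_2(1,i)}{\rho(1-\rho)\Delta_1}\quad(i\ne1).
\]
\end{corollary}

\begin{proof}
Equation~\eqref{eq:third} reads $Q_3(1,2,3)=(2\rho-1)K$. By
Corollary~\ref{cor:cov}, the product of the three covariances is
$\rho(1-\rho)K^2$. The first claim follows from $(2\rho-1)^2+4\rho(1-\rho)=1$,
and the others by substitution.
\end{proof}

The two signs of $K$ correspond to the two namings of the classes. Once the
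naming is fixed as in Section~\ref{sec:cov}, Lemma~\ref{lem:auc} gives every
AUROC from moments of unlabeled ranks.

\section{Numerical Examples}\label{sec:examples}

\subsection{Three Perfect Classifiers}

Take $N=3$ and $\rho=1/3$. Each classifier gives rank $1$ to the positive sample
and orders the two negative samples by its own fair coin, so $\Delta_i=3/2$. A
centered rank has conditional mean $-1$ in class $1$ and $1/2$ in class $0$.
Hence, for distinct classifiers,
\[
  Q_2=\tfrac13+\tfrac23\cdot\tfrac14=\tfrac12,\qquad
  Q_3=-\tfrac13+\tfrac23\cdot\tfrac18=-\tfrac14 ,
\]
in agreement with the sign in \eqref{eq:third}. Corollary~\ref{cor:recover}
gives $K^2=9/16$, and the positive root returns $\rho=1/3$, $\Delta_i=3/2$ and
$\auc_i=1$.

\subsection{One Strong Classifier against Two Weaker Ones}

Take $N=2$ and $\rho=1/2$. The constraints \eqref{eq:constraints} determine the
law, and $L_i(1)=-L_i(2)=\log\frac{1+\Delta_i}{1-\Delta_i}$. For
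$\Delta=(0.9,0.5,0.5)$ and ranks $(1,2,2)$, the likelihood ratio is $19/9>1$,
while $\norm{\Delta}S=-0.05<0$. So the SUMMA label is in general only an
approximate maximum likelihood estimator, as \citet{ahsen} describe it in their
introduction.

\section{Conclusions}

The moment formula behind SUMMA is the average of a product of $l$ instances of
\eqref{eq:key}. The closest proof is that of \citet{ahsen}, which also
conditions on the class. Their two inductive claims are the values of this
product at $\sigma=0$ and at $\sigma=1$. Keeping $\sigma$ as a variable merges
the two cases, and factoring the whole product at once removes both inductions
and the separate computation at order two.

The proof of \citet{moz} starts instead from uncentered moments, with
$t=\rho$, $a_j=\cavg{r_j}{\sigma=0}$ and $b_j=\cavg{r_j}{\sigma=1}$ in their
notation. It writes $Q_l$ as a sum of $2^l$ terms, pairs the terms to show
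divisibility by each $b_j-a_j$, compares degrees, and evaluates the remaining
factor by a binomial sum. None of these steps is needed when the variables are
centered first.

All statements here concern population moments under conditional independence.
We have not treated the numerical completion of an empirical covariance matrix.
It would also be useful to widen the range of Theorem~\ref{thm:summa}, which at
present covers only classifiers close to random.

\end{document}
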